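# The cost of hiding the significance level from a bandit: tight bounds for MAB testing with online FDR control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Yang, Ramdas, Jamieson and Wainwright, an online false discovery rate (FDR) procedure tells each multi-armed bandit (MAB) experiment its significance level, and the bandit uses that level to choose arms. This link makes the $p$-values dependent and weakens the error guarantee. We determine how many extra samples it costs to cut the link. For Gaussian rewards and levels down to $\delta_*$, we show that: (i) when the target effect size scales with the level, the cost is a factor $(1+o(1))\log\log(1/\delta_*)/\sqrt{8\pi e}$; (ii) for guarantees that are monotone in the level, the worst-case factor has order $\log\log\log(1/\delta_*)$; and (iii) when the means are known up to relabeling, the worst-case factor is exactly $e$. The first result rests on a sharp inequality that limits how many effect sizes one sampling rule can search for at once. The matching procedure abandons an arm as soon as its $z$-score falls to one.

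## 1 Introduction

A company that keeps testing new versions of its product faces two sequential problems. Within an experiment, it wants to move traffic away from unpromising alternatives. Across experiments, it wants few of the changes it adopts to be mistakes. Yang et al. [1] address both with one loop. An online FDR procedure issues a level $\alpha_j$, a bandit algorithm runs with $\alpha_j$ as its confidence parameter, and the outcome determines later levels.

They regard handing the level to the bandit as essential for sample efficiency, but it has three drawbacks. (1) The $p$-values become dependent. Their main theorem therefore controls only the modified FDR, and they obtain FDR control by switching to a less powerful rule. (2) An experiment cannot start until its predecessors have ended. (3) The data are tuned to one level, although a $p$-value should serve readers with different standards of evidence.

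All three drawbacks disappear if the sampling rule ignores the level. We show that this improvement of the framework is not free, and we find its price under three notions of efficiency. The price is unbounded under two of them and equals $e$ under the third.

Section 2 gives the setup and a screening meta-algorithm. Section 3 states the results, Section 4 proves them, and Section 5 discusses their scope. Three lemmas on Brownian motion are proved in the appendix.

## 2 Formal setup and a screening meta-algorithm

An experiment has a control arm $0$ and treatments $1,\dots,K$. Pulling arm $i$ returns an independent $N(\mu_i,1)$ reward. The null hypothesis of [1] is that $\mu_i\le\mu_0+\epsilon$ for every treatment. By subtracting $\epsilon$ from the treatment rewards we may take $\epsilon=0$. We call $\mu_i-\mu_0$ the *margin* of treatment $i$.

A *test of level $\delta$* consists of a possibly randomized sampling rule and a stopping time $T\in\{1,2,\dots,\infty\}$ at which it rejects, such that $\mathbb P_\mu(T<\infty)\le\delta$ for every null $\mu$. Its power at truncation time $M$ is $\mathbb P_\mu(T\le M)$.

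### 2.1 Level-aware and level-blind tests

A *level-aware* family $(T_\delta)$ contains an arbitrary test for each level. The family is *level-blind* if all its tests share one sampling rule. A sampling rule with an always valid $p$-value $P_t$ [4] gives the blind family $T_\delta=\inf\{t:P_t\le\delta\}$. Our blind procedures all have this form, while our lower bounds apply to every blind family.

Suppose each experiment uses such a $p$-value, and stops when $P_t\le\alpha_j$ or after $M$ pulls. Its decision is the same as comparing $\alpha_j$ with the value of $\min_{t\le M}P_t$ on an uninterrupted run. These values are independent across experiments. Hence the FDR theorems for monotone rules such as LORD++ [2, 3] apply unchanged.

### 2.2 Why could the level matter?

For fixed $\mu$ and $\delta\to0$, there are asymptotically optimal sampling rules that ignore $\delta$ [5, 6, 7]. The LUCB algorithm used in [1] also has a variant that needs no confidence parameter [8]. One might therefore expect blindness to cost nothing.

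In that limit, however, finding a good arm is negligible next to confirming it. With many arms this is no longer so. Let $\mathcal A(p,\Delta)$ be the set of mean vectors in which at least $pK$ treatments have margin at least $\Delta$ and the others have margin at most $0$. Confirming a good arm takes order $\Delta^{-2}\log(1/\delta)$ pulls, and finding one takes order $1/(p\Delta^2)$ pulls [9, 10]. A strict level makes weak treatments not worth finding, so the level determines how long each candidate should be examined.

Can one rule examine candidates at all of these depths at once? Known search algorithms that are told neither $p$ nor $\Delta$ lose logarithmic factors [11, 12, 13]. The lower bounds in those papers do not decide whether such a loss is necessary.

### 2.3 A meta-algorithm

The following skeleton screens candidates one at a time, as in [9, 10], and confirms the survivors.

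> **Procedure 1: screen and confirm.** The inputs are a time scale $H$, a small $\eta$ with $1/\eta\in\mathbb N$, and a boundary $b(\cdot)$. Put $\bar n=\lceil\eta^3H\rceil$. In round $k=1,2,\dots$, using fresh pulls in every step:
>
> 1. Pull the control $\lceil\eta^2H\rceil$ times. The *baseline* is the average reward minus $1/(2\sqrt{\bar n})$.
> 2. As long as this step has used fewer than $\eta H$ pulls, start a *trial* on a uniformly random treatment. Let $S_j$ be the sum of its first $j$ rewards in the trial, minus $j$ times the baseline. The trial *fails* at the first $j\le\bar n$ with $S_j\le b(j)$. Otherwise it *passes* after $\bar n$ pulls.
> 3. For each passing trial, pull its arm and the control $k\lceil\eta^5H\rceil$ times each. Compute the one-sided $z$-test $p$-value $U$ and record $2(U/\eta^2)^{1/k}$.
>
> Let $P_t$ be the minimum of $1$ and all values recorded by time $t$.

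At most $\eta^{-2}$ trials pass in a round. Under the null, a union bound therefore gives $\mathbb P(\exists t:P_t\le\delta)\le\sum_k(\delta/2)^k\le\delta$, so $P_t$ is always valid.

## 3 Concrete procedures and matching lower bounds

### 3.1 The search profile of a sampling rule

Let $\mathbb Q_0$ be the law of the data when all means are zero. Let $\mathbb Q_{p,\Delta}$ be the law when $\mu_0=0$ and each treatment independently has mean $\Delta$ with probability $p$, and mean $0$ otherwise. Write $\mathrm{KL}_t$ for the relative entropy of the first $t$ pulls.

**Proposition 1.** *For every $K$, every sampling rule and every $t\ge1$, there is a function $G:(0,\infty)\to[0,\frac12]$ with*
$$\int_0^\infty G(\Delta)\,\frac{d\Delta}{\Delta}\le\sqrt{\frac{\pi e}{2}}$$
*such that, for all $\Delta>0$ and $0<p\le1/8$,*
$$\mathrm{KL}_t(\mathbb Q_0\,\|\,\mathbb Q_{p,\Delta})\le t\,p\Delta^2\big(G(\Delta)+12p^{1/3}\big).$$

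The proof is in Section 4.1. The value $G(\Delta)$ measures how efficiently the rule searches for margin $\Delta$. Every rule has the same finite amount of efficiency to spread over the scales $\log\Delta$. Theorem 1 below implies that neither $\frac12$ nor $\sqrt{\pi e/2}$ can be lowered.

### 3.2 Screening for a known margin

Along a sequence of problems, we say that a test *runs at scale $H$* if, uniformly over the alternatives considered,
$$\mathbb E_\mu T\le(1+o(1))H\qquad\text{and}\qquad\mathbb P_\mu(T\le xH)\ge1-e^{-x}-o(1)\quad\text{for each fixed }x>0.$$

**Proposition 2.** *Let $\delta\le1/e$, $p\log(1/\delta)\to0$ and $\Delta\to0$. Suppose at least $pK$ treatments have margin at least $\Delta$, and the others have margin at most $o(\Delta)$. Run Procedure 1 with $H=2/(p\Delta^2)$, with $b(j)=j\Delta/2-\eta/\Delta$, and with $\eta\to0$ slowly enough. Then its test of level $\delta$ runs at scale $H$.*

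This is the classical search with a linear boundary [9, 10], adapted to an unknown control mean. It serves as our level-aware benchmark, and is proved in Section 4.2.

### 3.3 Targets that scale with the level

A two-arm test with $n$ pulls resolves margins of order $\sqrt{\log(1/\delta)/n}$ at level $\delta$. The same number of pulls suffices to screen order $\log(1/\delta)$ candidates for such a margin. For $\delta\in[\delta_*,1/e]$ we therefore take as the target alternative
$$\mathcal A_\delta=\mathcal A(p_\delta,\Delta_\delta),\qquad\Delta_\delta^2=\frac{\log(1/\delta)}{n},\qquad p_\delta=\frac{q}{\log(1/\delta)}.$$

Put $L_*=\log(1/\delta_*)$ and $\ell=\log L_*$. We let $\delta_*\to0$ with
$$K,n\ge L_*^2,\qquad q\to0,\qquad\log(1/q)=o(\ell).$$
The factor $q$ makes confirmation negligible next to search, and it may tend to zero arbitrarily slowly. Define
$$H_{\rm aware}=\frac{2n}{q},\qquad H_{\rm blind}=\frac{\ell}{\sqrt{2\pi e}}\cdot\frac nq .$$

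**Theorem 1.** *Consider either the level-aware families with $H=H_{\rm aware}$, or the level-blind families with $H=H_{\rm blind}$.*

*(a) Some family in the class runs at scale $H$, uniformly over $\delta\in[\delta_*,1/e]$ and $\mu\in\mathcal A_\delta$.*

*(b) Over the same pairs $(\delta,\mu)$, every family in the class satisfies*
$$\sup\mathbb E_\mu T_\delta\ge(1-o(1))H\qquad\text{and}\qquad\inf\mathbb P_\mu(T_\delta\le xH)\le1-e^{-x}+o(1)\quad\text{for each fixed }x>0.$$

The proof is in Section 4.3. Blindness thus stretches the entire optimal power curve by the factor
$$\frac{H_{\rm blind}}{H_{\rm aware}}=\frac{\log\log(1/\delta_*)}{\sqrt{8\pi e}} .$$
For example, at truncation time $5H_{\rm aware}$ an aware family eventually has power above $0.99$ at every level. At that time, the worst-case power of every blind family tends to zero.

The optimal blind family is Procedure 1 with
$$b(j)=\sqrt j\ \text{ for }j\ge n_0:=\lceil n/(\ell L_*)\rceil,\qquad b(j)=-\infty\ \text{ for }j<n_0. \tag{1}$$
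After a short burn-in, it keeps an arm only while the arm's $z$-score exceeds one.

Theorem 1 also answers the question at the end of Section 2.2 for Gaussian rewards. Appending a $z$-test with $n\sqrt\ell=o(H_{\rm blind})$ pulls turns any search algorithm into a blind family. Taking $n=L_*^2$, we find that locating a good arm with probability $\frac12$ requires order $(p\Delta^2)^{-1}\log(1/(p\Delta^2))$ pulls in the worst case. This holds even when the product $p\Delta^2$ is known.

### 3.4 Monotone guarantees and known means

In Theorem 1, the level helps by announcing which margin matters. The test for a lenient level promises nothing about the rare, strong effects sought at a strict level. We now rule this out. A *monotone guarantee* is a function $B(\mu,\delta)\in[1,\infty]$ that is nonincreasing in $\delta$, as the sample complexity bounds in [1] are. A family *meets* $B$ if $\mathbb E_\mu T_\delta\le B(\mu,\delta)$ for all $\mu$ and all $\delta\in[\delta_*,1/e]$.

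**Theorem 2.** *There are universal constants $c,C>0$ such that the following hold for all small enough $\delta_*$.*

*(a) If an aware family meets a monotone guarantee $B$, then some blind family meets $CB\log\log\log(1/\delta_*)$.*

*(b) For some $K$, there is a monotone guarantee $B$ met by an aware family such that no blind family meets $cB\log\log\log(1/\delta_*)$.*

Finally, suppose the designer knows $\mu$ up to the order of the treatments, so that the level carries no information about the alternative. Let $\bar{\mathbb E}_\mu$ average over a uniformly random relabeling of the treatments. Let $\mathsf T(\mu,\delta)$ be the infimum of $\bar{\mathbb E}_\mu T$ over all tests of level $\delta$.

**Theorem 3.** *Let $\eta>0$.*

*(a) For every non-null $\mu$, some blind family has $\bar{\mathbb E}_\mu T_\delta\le(e+\eta)\,\mathsf T(\mu,\delta)$ for all $\delta\in(0,1)$.*

*(b) For some $K$ and some non-null $\mu$, every blind family has $\bar{\mathbb E}_\mu T_\delta\ge(e-\eta)\,\mathsf T(\mu,\delta)$ for some $\delta$.*

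These theorems are proved in Sections 4.4–4.6. The constant $e$ is the optimal randomized ratio for online bidding [14]. The geometric schedule in part (a) and the final averaging step in part (b) come from that problem. What is new is that a bandit experiment can force every sampling rule to solve it.

## 4 Proofs

Let $W$ be a Brownian motion with drift $\theta$ under $\mathbb P^\theta$, and put $\Lambda_\Delta(t)=\exp(\Delta W_t-\Delta^2t/2)$. We view the partial sums of a treatment's rewards as the values of $W$ at integer times.

To *isolate* treatment $i$ is to condition on the rule's randomization and on the means and reward sequences of all other arms. The number $N_i$ of pulls it receives by a fixed time is then a bounded stopping time of $W$.

We use three lemmas, proved in the appendix. For $\lambda\ge\sqrt e$, put $w=\log\lambda-\frac12$ and $f(\lambda)=\lambda-\sqrt e\,(1+w+w^2/2)\ge0$. Put $f(\lambda)=0$ for $\lambda<\sqrt e$.

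**Lemma 1.** *Every bounded stopping time $N$ satisfies*
$$\int_0^\infty\mathbb E^0f(\Lambda_\Delta(N))\,\Delta^{-3}\,d\Delta\le\sqrt{\pi e/2}\;\mathbb E^0N .$$

**Lemma 2.** *Under $\mathbb P^0$, let $\tau(x,\theta)=\inf\{t\ge1:x+\theta t+W_t\le\sqrt t\}$. There is a constant $\kappa>0$ such that:*

*(i) $\mathbb P^0(\tau(0,\theta)=\infty)\sim\kappa\sqrt{2\pi e}\,\theta^2$ as $\theta\downarrow0$;*

*(ii) $\mathbb E^0\min\{\tau(x,R^{-1/2}),R\}\le(\kappa+o(1))\log R$ as $R\to\infty$ and $x\downarrow0$.*

**Lemma 3.** *For every $\eta>0$ there are $A,C>1$ with the following property. If $\Delta_1,\dots,\Delta_m>0$ satisfy $\Delta_{j+1}/\Delta_j\ge D\ge Cm$, then every bounded stopping time $N$ satisfies*
$$\sum_{j=1}^m\frac2{\Delta_j^2}\,\mathbb P^{\Delta_j}\Big(\sup_{t\le N}\Lambda_{\Delta_j}(t)\ge A\Big)\le(1+\eta)\,\mathbb E^0N .$$

We also use two elementary facts. First, data processing gives, for any event $E$,
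$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log\frac1{\mathbb Q(E)}-\mathrm{ent}(\mathbb P(E)), \tag{2}$$
where $\mathrm{ent}\le\log2$ is the binary entropy.

Second, put $F(z)=z-\log(1+z)$ and $\psi_p(\lambda)=F(p(\lambda-1))/p$. We have $F(z)\le z^2$ for $z\ge-\frac12$, and $\psi_1(\lambda)\ge(\lambda-1)^2/(2\max\{\lambda,1\})$. So for $p\le\frac12$ and $A\ge1$,
$$\psi_p(\lambda)\le2pA\,\psi_1(\lambda)\ \text{ if }\lambda\le A,\qquad\psi_p(\lambda)\le\lambda\ \text{ if }\lambda>A. \tag{3}$$
For bounded $N$, optional stopping gives $\mathbb E^0\psi_1(\Lambda_\Delta(N))=\Delta^2\,\mathbb E^0N/2$.

### 4.1 Proof of Proposition 1

Let $\Lambda_i$ be the value of $\Lambda_\Delta(N_i)$ for treatment $i$. The density of $\mathbb Q_{p,\Delta}$ with respect to $\mathbb Q_0$ is $\prod_i(1-p+p\Lambda_i)$, and $\mathbb E^0\Lambda_i=1$. Hence
$$\mathrm{KL}_t(\mathbb Q_0\|\mathbb Q_{p,\Delta})=p\sum_i\mathbb E^0\psi_p(\Lambda_i).$$

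Define $G(\Delta)=(t\Delta^2)^{-1}\sum_i\mathbb E^0f(\Lambda_i)$. Isolating each arm and using $\sum_iN_i\le t$, Lemma 1 gives the integral bound. Since $\sqrt e>3/2$, we have $f\le\psi_1$, and so $G\le\frac12$.

It remains to check that $\psi_p\le f+24p^{1/3}\psi_1$. Take $A=p^{-2/3}\ge4$ in (3). For $\lambda\le A$ the claim is immediate. For $\lambda>A$ we have $\psi_1(\lambda)\ge\lambda/4$, and therefore
$$\psi_p(\lambda)-f(\lambda)\le\sqrt e\,(1+w+w^2/2)\le4\sqrt e\,e^{w/2}\le6\sqrt\lambda\le24p^{1/3}\psi_1(\lambda).\qquad\blacksquare$$

### 4.2 Proof of Proposition 2

We first analyze Procedure 1 in a way that also covers the boundary (1). Fix $\eta$. In both settings $p\to0$, $H\to\infty$ and $H\Delta^2/\log(1/\delta)\to\infty$. Call a treatment *good* if its margin is at least $\Delta$.

By Chebyshev's inequality, the baseline lies in $[\mu_0-\bar n^{-1/2},\mu_0]$ with probability $1-O(\eta)$. Condition on such a baseline. Then $S_j$ has drift at least $\Delta$ for good arms. For the other arms it has drift at most $\theta_0$, which we define as $\bar n^{-1/2}$ plus the nonnegative upper bound on their margins.

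The length of a trial and its chance of passing both increase with the drift. Let $r$ be the chance of passing at drift $\Delta$, and let $c$ be the mean length at drift $\theta_0$. We claim that it suffices to show
$$pr/c\ge(1-O(\eta)-o(1))/H. \tag{4}$$

**Sufficiency of (4).** Call a trial a *success* if its arm is good and it passes. At a failure, either boundary gives $\exp(\theta S_j-\theta^2j/2)\le\sqrt e$ for all $\theta\ge\Delta$. Changing measure to drift zero, the length $N$ of a trial on a good arm satisfies $\mathbb E[N;\text{failure}]\le\sqrt e\,c$.

Let $p'\ge p$ be the fraction of good arms. A trial succeeds with probability at least $p'r$, and $\mathbb E[N;\text{no success}]\le(1+p')c$.

Let $J$ count the trials until the first success or the end of step 2, and let $\beta$ be the probability of a success in that step. Wald's identity gives
$$\beta\ge p'r\,\mathbb EJ,\qquad(1-\beta)\,\eta H\le(1+p')c\,\mathbb EJ .$$
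Thus $\beta/(1-\beta)\ge\eta Hpr/((1+p)c)$, and (4) yields $\beta\ge\eta(1-O(\eta)-o(1))$.

In round $k$, the $z$-statistic of a good arm has mean at least $\Delta\sqrt{k\eta^5H/2}$. It causes rejection if it exceeds $\sqrt{2k\log(2/(\eta^2\delta))}$, which happens with probability $1-o(1)$ uniformly in $k$.

The number of rounds is therefore dominated by a geometric variable with parameter $\eta(1-O(\eta)-o(1))$. Round $k$ uses at most $(\eta+O(\eta^2)+O(k\eta^3))H$ pulls. It follows that
$$\mathbb ET\le(1+O(\eta)+o(1))H,\qquad\mathbb P(T\le xH)\ge1-e^{-x}-O_x(\eta)-o(1).$$
Letting $\eta\to0$ slowly proves the claim.

**The linear boundary.** At drift $\Delta$, the martingale $\exp(-\Delta(S_j-j\Delta/2))$ is at least $e^\eta$ at a failure. Hence $r\ge1-e^{-\eta}$.

Here $\theta_0=o(\Delta)$. A unit-variance Gaussian walk with drift in $(0,1)$ overshoots a positive level by at most $2$ on average. So Wald's identity gives
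$$c\le\frac{\eta/\Delta+2}{\Delta/2-\theta_0}=(1+o(1))\frac{2\eta}{\Delta^2}.$$
This proves (4). $\blacksquare$

### 4.3 Proof of Theorem 1

#### Proof of part (a)

The aware case is Proposition 2. For the blind case we verify (4) for the boundary (1).

Checking the boundary only at integer times can only increase the chance of passing. Also $n_0\Delta_\delta^2\to0$ uniformly in $\delta$. Brownian scaling and Lemma 2(i) therefore give
$$r\ge(1-o(1))\,\kappa\sqrt{2\pi e}\;n_0\Delta_\delta^2 .$$

To bound $c$, note that $\theta_0=\bar n^{-1/2}$, and that eventually $\bar n\le n^2$ and $n_0\ge\sqrt n/\log n$. Outside an event of probability $o(1/\bar n)$, a standard Brownian motion moves by at most $\log n$ within each of the first $\bar n$ unit intervals. In that case the trial ends no later than the first real $t\ge n_0$ with $S_t+1+\log n\le\sqrt t$.

Apply Lemma 2(ii) with $x=(1+\log n)/\sqrt{n_0}\to0$ and $R=\bar n/n_0$. Since $\log R\sim\ell$, we get $c\le(1+o(1))\kappa n_0\ell$. As $p_\delta\Delta_\delta^2=q/n$, inequality (4) follows with $H=H_{\rm blind}$.

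#### Proof of part (b)

Fix a blind family and $\eta,x>0$, and put $t=\lfloor xH\rfloor$. Draw $\delta$ so that $\log\log(1/\delta)$ is uniform on $[\log\ell,\ell]$. Then draw the means as in $\mathbb Q_{p,\Delta}$, with $p=(1+\eta)p_\delta$ and $\Delta=\Delta_\delta$.

Because the family is blind, a single profile $G$ from Proposition 1 serves all levels. The variable $\log\Delta_\delta$ is uniform on an interval of length $(\ell-\log\ell)/2$, so
$$\mathbb E\,G(\Delta_\delta)\le\frac{\sqrt{2\pi e}}{\ell-\log\ell},\qquad\mathbb E\,p_\delta^{1/3}\le\frac{3(q/\ell)^{1/3}}{\ell-\log\ell}=o(1/\ell).$$
Hence the average of $\mathrm{KL}_t(\mathbb Q_0\|\mathbb Q_{p,\Delta})$ is at most $(1+\eta+o(1))x$.

Since $\mathbb Q_0(T_\delta>t)\ge1-\delta$, inequality (2) gives
$$\mathbb Q_{p,\Delta}(T_\delta>t)\ge\exp\Big(-\frac{\mathrm{KL}_t(\mathbb Q_0\|\mathbb Q_{p,\Delta})+\mathrm{ent}(\delta)}{1-\delta}\Big).$$
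Here $\delta\le e^{-\ell}\to0$. By Jensen's inequality, $T_\delta>xH$ with overall probability at least $e^{-(1+\eta)x}-o(1)$.

Since $Kp_\delta\ge qL_*\to\infty$, we have $\mu\in\mathcal A_\delta$ with probability $1-o(1)$, and the bound survives conditioning on this event. Letting $\eta\to0$ proves the claim on power. The law of $(\delta,\mu)$ does not depend on $x$, so integrating over $x$ with Fatou's lemma proves the claim on the mean.

For an aware family, use the same argument with $\delta=\delta_*$ and the bound $G\le\frac12$. $\blacksquare$

### 4.4 A construction with many scales

The remaining lower bounds share one construction. Given integers $m$ and $D$ and numbers $a_1,\dots,a_m\ge1$, put
$$H=D^{2m+2},\qquad\Delta_j=\frac{D^j}{\sqrt H},\qquad p_j=\frac{2}{a_jD^{2j}},\qquad\delta_j=\exp(-D^{2j-1})$$
for $1\le j\le m$. Then $2/(p_j\Delta_j^2)=a_jH$. Also put $\Delta_0=H^{-1/2}$ and $p_0=1-\sum_{j\ge1}p_j$. We let $D\to\infty$, so that $p_0\to1$.

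In the configuration $\mu^{(k)}$, for each $1\le j\le k$ there are $\lceil p_jK\rceil$ treatments of *type $j$*, with mean $\Delta_j$. The other treatments have type $0$ and mean $0$, and the control has mean $0$. Proposition 2 gives, for each $j$, a test of level $\delta_j$ with
$$\mathbb ET\le(1+o(1))\,a_jH\quad\text{on every relabeling of every }\mu^{(k)}\text{ with }k\ge j. \tag{5}$$

Let $\mathbb Q_k$ be the law under which types are instead independent: type $j\in\{1,\dots,k\}$ has probability $p_j$, and type $0$ has the remaining probability. We will look only at the first $DH$ pulls, which touch at most $DH$ arms. Take $K$ so large that, on these pulls and for every sampling rule, $\mathbb Q_k$ is within $1/(DH)$ in total variation of a random relabeling of $\mu^{(k)}$.

### 4.5 Proof of Theorem 2

#### Proof of part (a)

Let $m=\lfloor\log_2L_*\rfloor$. For $0\le j\le m$, let $\mathcal T_j$ run the given test of level $\exp(-2^j)$ four times in succession, and reject once all four runs have rejected. It has level $\exp(-4\cdot2^j)$.

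Fix $\mu$ and $\delta$, and write $B=B(\mu,\delta)$ and $k=\lfloor\log_2\log(1/\delta)\rfloor$. By monotonicity, $\mathcal T_j$ has mean length at most $4B$ for all $j\le k$.

We use noisy binary search [15]. It locates an unknown element of $\{0,\dots,m\}$ with probability at least $1-m^{-2}$ using $O(\log m)$ comparisons, when each comparison errs independently with probability at most $\frac14$.

Keep independent copies of each $\mathcal T_j$, numbered $0,\dots,w$ with $w=O(\log m)$. Copies can be paused and resumed. Alternate pulls between two threads.

- The first thread runs the copies numbered $0$. It schedules the $t$-th pull of $\mathcal T_j$ in increasing order of $(j+1)^2t$. It therefore completes $\mathcal T_k$ in mean time $O((k+1)^2B)$.
- The second thread makes passes with $t=1,2,4,\dots$. In a pass, the question "is $j\le k$?" is answered yes if the next copy of $\mathcal T_j$ rejects within its first $t$ pulls. Each pass starts again from copy $1$. It runs the noisy search and then asks about the output $\lceil\log_2m\rceil$ more times. We choose $w$ to bound the number of questions in a pass.

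Neither thread uses $\mu$ or $\delta$. Consider the first pass with $t\ge16B$. By Markov's inequality, each answer about $j\le k$ errs with probability at most $\frac14$. A wrong answer about $j>k$ is itself a rejection by $\mathcal T_j$. So with probability at least $1-2m^{-2}$, a copy of some $\mathcal T_j$ with $j\ge k$ rejects within $O(wB)$ pulls.

Say that a copy of $\mathcal T_j$ *counts* if its number is less than $\lfloor\exp(2^j)\rfloor$. Let $P_t=\exp(-2^{j+1})$ for the largest $j$ for which a counting copy has rejected, and let $P_t=1$ if there is none. This $p$-value is always valid, because $\sum_{i\ge j}\exp(-3\cdot2^i)\le\exp(-2^{j+1})$. It is at most $\delta$ once $j\ge k$.

If $\lfloor\exp(2^k)\rfloor\le w$, then $(k+1)^2=O(\log m)$ and the first thread suffices. Otherwise all copies with $j\ge k$ count. The threads are independent, so
$$\mathbb E_\mu T_\delta\le O(wB)+2m^{-2}\,O(m^2B)=O(B\log m).$$

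#### Proof of part (b)

In Section 4.4, take $a_j=1$ and $D=m^2$, where $m$ is the largest integer with $\delta_m\ge\delta_*$. Then $\log m\sim\log\log\log(1/\delta_*)$.

Put $B(\mu,\delta)=2H$ if $\mu$ is a relabeling of some $\mu^{(k)}$ and $\delta\ge\delta_k$. Put $B=\infty$ otherwise. This guarantee is monotone. It is met by using, at level $\delta$, the test (5) for the least $j$ with $\delta_j\le\delta$.

Now fix a blind family and put $t=\lfloor(H\log m)/6\rfloor$. We show that $t$ pulls are too few to learn $k$, while fast rejection would reveal $k$.

**Information about $k$.** Isolate arm $i$ under $\mathbb Q_k$, and write
$$Y=1+\sum_{j\le k}p_j(\Lambda_{\Delta_j}(N_i)-1)\ge\tfrac12,\qquad Z=\sum_{j>k}p_j(\Lambda_{\Delta_j}(N_i)-1).$$
The densities of $\mathbb Q_k$ and $\mathbb Q_m$ factor over arms, and their factors for arm $i$ are $Y$ and $Y+Z$. Since $\mathbb E^0Z=0$, this arm contributes $\mathbb E^0[YF(Z/Y)]$ to $\mathrm{KL}_t(\mathbb Q_k\|\mathbb Q_m)$.

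The function $F$ is convex with $F(0)=0$. Using the weights $2^{-j}$ and putting $p_j'=2^{j+1}p_j$, we obtain
$$YF(Z/Y)\le\tfrac12F(2Z)\le\sum_{j>k}p_j\,\psi_{p'_j}(\Lambda_{\Delta_j}(N_i)).$$

Take $A$ from Lemma 3 with $\eta=1$. By (3),
$$\mathbb E^0\psi_{p_j'}(\Lambda_{\Delta_j}(N_i))\le\mathbb P^{\Delta_j}(\Lambda_{\Delta_j}(N_i)>A)+p_j'A\Delta_j^2\,\mathbb E^0N_i .$$
We have $p_j=2/(H\Delta_j^2)$ and $\sum_jp_j'\to0$. So Lemma 3 bounds the contribution of arm $i$ by $(2+o(1))\mathbb E^0N_i/H$.

Each arm has type $0$ with probability at least $p_0$. After averaging over the other arms, this gives $\sum_i\mathbb E^0N_i\le t/p_0$. Therefore
$$\mathrm{KL}_t(\mathbb Q_k\|\mathbb Q_m)\le(\tfrac13+o(1))\log m\quad\text{for every }k.$$
By Fano's inequality, any estimate of a uniformly random $k$ from $t$ pulls is correct with probability at most $\frac13+o(1)$.

**Rejections reveal $k$.** Let $\hat k=\max\{j:T_{\delta_j}\le t\}$, or $0$ if there is no such $j$. Raising the control mean to $\Delta_k$ turns $\mathbb Q_k$ into a mixture of nulls, at relative entropy at most $t\Delta_k^2/2$. By (2),
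$$\mathbb Q_k(\hat k>k)\le\sum_{j>k}\frac{t\Delta_k^2/2+\log2}{D^{2j-1}}=O\Big(\frac{\log m}D\Big)=o(1).$$
Hence some $k$ has $\mathbb Q_k(T_{\delta_k}\le t)\le\frac13+o(1)$. On some relabeling of $\mu^{(k)}$, it follows that $\mathbb ET_{\delta_k}\ge t/2$, which has order $B\log m$. $\blacksquare$

### 4.6 Proof of Theorem 3

#### Proof of part (a)

The function $\mathsf T(\delta)=\mathsf T(\mu,\delta)$ is finite, as repeated $z$-tests of growing size show. It is nonincreasing, and it is convex because tests can be mixed at random. We have $\mathsf T(1)=1$, and $\mathsf T(\delta)\to\infty$ as $\delta\to0$ by (2). So for each $v>1$ there is a least level $\delta(v)>0$ with $\mathsf T(\delta(v))\le v$.

Fix an integer $s$, draw $U$ uniformly from $\{1/s,2/s,\dots,1\}$, and put $v_k=e^{k+U}$. In stage $k=0,1,\dots$, run a test of level $\delta(v_k)$ with mean at most $(1+1/s)v_k$ until it rejects. Let $P_t$ be the level of the last completed stage, or $1$ if there is none. The event $P_t\le\delta$ requires a rejection by the first stage whose level is at most $\delta$. Hence $P_t$ is always valid.

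Level $\delta$ is reached by the end of the first stage with $v_k\ge\mathsf T(\delta)$. This $v_k$ has mean at most $e^{1/s}(e-1)\mathsf T(\delta)$, and $v_0+\dots+v_k\le v_k\,e/(e-1)$. Thus $\bar{\mathbb E}_\mu T_\delta\le(1+1/s)e^{1+1/s}\,\mathsf T(\delta)$. Take $s$ large.

#### Proof of part (b)

Fix an integer $s$ and $\eta'>0$. In Section 4.4, take $m=s^2$, $a_j=e^{j/s}$ and $\mu=\mu^{(m)}$, and let $D\to\infty$. Suppose that a blind family has $\bar{\mathbb E}_\mu T_{\delta_k}\le\rho\,a_kH$ for all $k$, with $\rho\le3$. In view of (5), it suffices to prove
$$\rho\ge\frac{e^{1-1/s}\,s}{(1+\eta')(s+1)}-o(1). \tag{6}$$

Work under $\mathbb Q_m$, and take $A$ from Lemma 3 with parameter $\eta'$. An arm of type $j\ge1$ is *found* when the ratio $\Lambda_{\Delta_j}$ computed from its own pulls is first at least $A$. Let $\tau_k$ be the first time an arm of type at least $k$ is found. Put $t=\lceil D^{1/3}H\rceil$ and $\sigma_k=\min\{\tau_k,t\}$.

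**Rejection requires finding.** Keep the types, but give mean $0$ to all arms of type at least $k$ and mean $\Delta_{k-1}$ to the control. This defines a mixture $\mathbb Q'$ of nulls.

Up to time $\sigma_k$, an arm of type $j\ge k$ is pulled only while its ratio $\Lambda_{\Delta_j}$ is below $A$. Given the observed data, an arm with $\Lambda_{\Delta_j}<A$ has type $j$ with probability at most $p_jA/p_0$. So the expected number of these pulls is at most $tp_jA/p_0$.

The relative entropy of $\mathbb Q_m$ with respect to $\mathbb Q'$, for the types and the data up to $\sigma_k$, is therefore at most
$$\frac{t\Delta_{k-1}^2}2+\frac{tmA}{p_0H}=O(D^{-2/3})\log(1/\delta_k).$$
By (2), $\mathbb Q_m(T_{\delta_k}<\sigma_k)=O(D^{-2/3})$. Combining this with the total variation bound, and with Markov's inequality for $T_{\delta_m}$, gives
$$\mathbb E\sigma_k\le(\rho a_k+o(1))H,\qquad\mathbb Q_m(\tau_m\le t)\to1. \tag{7}$$

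**Each find is paid for separately.** Let $C_k$ be the sum of $a_j$ over all arms found by time $\sigma_k$, where $j$ is the type of the arm.

Isolate arm $i$. Let $N_i$ be its number of pulls by time $\sigma_k$, computed from its rewards as if it had type $0$. For fixed rewards, changing its type to $0$ leaves the pulls unchanged and can only increase $\sigma_k$. So if the arm has type $j$ and is found by time $\sigma_k$, then $\Lambda_{\Delta_j}$ reaches $A$ by time $N_i$.

Since $a_jp_jH=2/\Delta_j^2$, Lemma 3 bounds this arm's contribution to $H\,\mathbb EC_k$ by $(1+\eta')\mathbb E^0N_i$. Each arm has type $0$ with probability $p_0$, so summing over arms gives
$$H\,\mathbb EC_k\le(1+\eta')\,\mathbb E\sigma_k/p_0. \tag{8}$$

**Averaging over levels.** On the event $\tau_m\le t$, let $j_1<\dots<j_r=m$ be the successive records among the types found, and put $j_0=0$. The sum $C_k$ includes $a_{j_i}$ whenever $k>j_{i-1}$.

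Put $\omega_k=1/a_k-1/a_{k+1}$ for $k<m$ and $\omega_m=1/a_m$. Using $e^x\ge ex$,
$$\sum_k\omega_kC_k\ge\sum_i\frac{a_{j_i}}{a_{j_{i-1}+1}}=e^{-1/s}\sum_ie^{(j_i-j_{i-1})/s}\ge e^{1-1/s}\,s .$$
On the other hand, $\sum_k\omega_ka_k\le s+1$. Taking expectations and applying (7) and (8) proves (6). $\blacksquare$

## 5 Discussion

The link from the FDR procedure to the sampling rule in [1] has a provable value. No general conversion can remove it at a constant-factor cost, and even a designer who knows the means up to relabeling may lose a factor $e$. The value is nonetheless small. With the weights used in [1], a stream of $J$ experiments can call for levels of about $1/J$, so the factor in Theorem 1 grows like $\log\log J$. This suggests that independent $p$-values will often be worth their price.

Our results are asymptotic, and the examples for Theorems 2 and 3 use very many arms and very small levels. Several questions remain open. The constant in Theorem 2 is not determined. Theorem 1(a) assumes that no treatment has a margin strictly between $0$ and $\Delta_\delta$, and we do not know whether the same constant is attainable without this assumption. Finally, we have measured the time needed to reject the null. The price of blindness may differ when the experiment must also certify a unique best arm.

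## References

[1] F. Yang, A. Ramdas, K. Jamieson, and M. J. Wainwright, "A framework for Multi-A(rmed)/B(andit) testing with online FDR control," *NeurIPS*, 2017.

[2] A. Javanmard and A. Montanari, "Online rules for control of false discovery rate and false discovery exceedance," *Annals of Statistics*, 2018.

[3] A. Ramdas, F. Yang, M. J. Wainwright, and M. I. Jordan, "Online control of the false discovery rate with decaying memory," *NeurIPS*, 2017.

[4] R. Johari, L. Pekelis, and D. J. Walsh, "Always valid inference: Bringing sequential analysis to A/B testing," arXiv:1512.04922, 2015.

[5] H. Chernoff, "Sequential design of experiments," *Annals of Mathematical Statistics*, 1959.

[6] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," *COLT*, 2016.

[7] R. J. Sandoval, I. Waudby-Smith, and M. I. Jordan, "Multi-armed sequential hypothesis testing by betting," arXiv:2603.17925, 2026.

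[8] K.-S. Jun and R. Nowak, "Anytime exploration for multi-armed bandits using confidence information," *ICML*, 2016.

[9] L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, "Quickest search over multiple sequences," *IEEE Transactions on Information Theory*, 2011.

[10] K. Chandrasekaran and R. Karp, "Finding a most biased coin with fewest flips," *COLT*, 2014.

[11] K. Jamieson, D. Haas, and B. Recht, "The power of adaptivity in identifying statistical alternatives," *NeurIPS*, 2016.

[12] J. Katz-Samuels and K. Jamieson, "The true sample complexity of identifying good arms," *AISTATS*, 2020.

[13] R. de Heide, J. Cheshire, P. Ménard, and A. Carpentier, "Bandits with many optimal arms," *NeurIPS*, 2021.

[14] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, 2008.

[15] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM Journal on Computing*, 1994.

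[16] B. Davis, "On the $L^p$ norms of stochastic integrals and other martingales," *Duke Mathematical Journal*, 1976.

[17] L. Breiman, "First exit times from a square root boundary," *Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1967.

## A Proofs of the lemmas

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Note that $1/\phi(1)=\sqrt{2\pi e}$.

### A.1 Proof of Lemma 1

We use a majorant of the form $t\,v(x/\sqrt t)$, a method used by Davis [16] for sharp moment inequalities. Put $v(y)=0$ for $y\le1$, and
$$v(y)=\frac{(y-1)^2}{2\phi(1)}+\int_1^y\frac{(y-u)^2}{2\phi(u)}\,du\quad\text{for }y>1.$$
Let $V(x,t)=t\,v(x/\sqrt t)$ for $t>0$, and $V(0,0)=0$.

**Majorization.** The function $u\mapsto f(e^u)$ is $C^2$, vanishes for $u\le\frac12$, and has third derivative $e^u$ for $u>\frac12$. Fix $s>0$. Then $y\mapsto s^{-3}f(e^{sy-s^2/2})$ vanishes for $y\le1$ and has third derivative at most $e^{sy-s^2/2}$. Also $\int_0^\infty e^{sy-s^2/2}\,ds\le1/\phi(y)$.

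Taylor's formula at $y=1$ now gives $\int_0^\infty s^{-3}f(e^{sy-s^2/2})\,ds\le v(y)$. Substituting $s=\Delta\sqrt t$, we get
$$\int_0^\infty f(\Lambda_\Delta(t))\,\Delta^{-3}\,d\Delta\le V(W_t,t).$$

**Drift.** For $y>1$, put $g=v''-yv'+2v$. Since $v'''=1/\phi$, we have $g''=v''''-yv'''=0$. Moreover $g'(1+)=0$ and $g(1+)=1/\phi(1)$, so $g\equiv1/\phi(1)$. Hence
$$V_t+\tfrac12V_{xx}=\sqrt{\pi e/2}\;\mathbf 1\{x>\sqrt t\}\quad\text{for }x\ne\sqrt t.$$

The derivative $v'$ is locally Lipschitz, so Itô's formula applies. Because $V\ge0$, localization and Fatou's lemma give, for every $t_0>0$,
$$\mathbb E^0[V(W_N,N);N>t_0]\le t_0\,\mathbb E^0v(W_1)+\sqrt{\pi e/2}\;\mathbb E^0N .$$
The bound $\mathbb E^0(W_1-u)_+^2\le2\phi(u)/u^3$ shows that $\mathbb E^0v(W_1)$ is finite. Let $t_0\to0$. $\blacksquare$

### A.2 Proof of Lemma 2

Write $\tau=\tau(0,0)$. Following Breiman [17], we pass to the stationary Ornstein–Uhlenbeck process $e^{-u/2}W_{e^u}$. Let $\mathcal K_u$ be its semigroup when killed at $1$, acting on $L^2((1,\infty),\phi)$. For $u>0$ this operator is self-adjoint with a positive kernel. It is compact, because its kernel is dominated by the square-integrable Mehler kernel.

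The martingale $W_t^2-t$ vanishes on the boundary, so $g(y)=y^2-1$ satisfies $\mathcal K_ug=e^{-u}g$. As $g>0$, the Perron–Frobenius theorem shows that $e^{-u}$ is the top eigenvalue and is simple. Therefore $\|\mathcal K_u\|=e^{-u}$, and
$$t\,\mathbb P^0(\tau>t)=t\,\langle1,\mathcal K_{\log t}1\rangle\longrightarrow\kappa:=\frac{\langle1,g\rangle^2}{\langle g,g\rangle}=\frac{\phi(1)^2}{2(\phi(1)+1-\Phi(1))}. \tag{9}$$
The left side is at most $1$ for all $t\ge1$.

**Part (i).** Since $\mathbb E^0\sqrt\tau<\infty$, we have $\mathbb E^0W_\tau=0$. A change of measure then gives
$$\mathbb P^0(\tau(0,\theta)=\infty)=1-\mathbb E^0\Lambda_\theta(\tau)=\mathbb E^0[1+\theta W_\tau-\Lambda_\theta(\tau)].$$
Divide by $\theta^2$ and let $\theta\downarrow0$. The event $\{\tau=1\}=\{W_1\le1\}$ contributes
$$\tfrac12\mathbb E^0[1-W_1^2;W_1\le1]=\frac{\phi(1)}2=\kappa\Big(1+\frac{1-\Phi(1)}{\phi(1)}\Big).$$

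On $\{\tau>1\}$ we have $W_\tau=\sqrt\tau$, so the integrand is $h(\theta\sqrt\tau)$ with $h(y)=1+y-e^{y-y^2/2}$. Here $h'$ is bounded and $h'(y)=O(y^2)$ near zero. By (9) and dominated convergence, this event contributes
$$\kappa\int_0^\infty\frac{h'(y)}{y^2}\,dy=\kappa\int_0^\infty(2-y)e^{y-y^2/2}\,dy=\kappa\Big(\frac{\Phi(1)}{\phi(1)}-1\Big).$$
The two contributions sum to $\kappa/\phi(1)=\kappa\sqrt{2\pi e}$.

**Part (ii).** Let $\theta=R^{-1/2}$, $0\le x\le1$ and $1\le t\le R$. On $[1,t]$, the law of $x+\theta s+W_s$ has density at most $e^{xW_1+\theta W_t}$ with respect to the law of $W$. Also $\|e^{ay}-1\|=O(a)$ for $0\le a\le1$. Hence
$$\mathbb P^0(\tau(x,\theta)>t)\le\big\langle e^{xy},\mathcal K_{\log t}\,e^{\theta\sqrt t\,y}\big\rangle\le\mathbb P^0(\tau>t)+\frac{O(x+\theta\sqrt t)}t .$$
Integrate over $[1,R]$ and use (9). $\blacksquare$

### A.3 Proof of Lemma 3

For $\gamma>1$, put $g(\lambda)=\lambda-\gamma-\gamma\log(\lambda/\gamma)$ if $\lambda\ge\gamma$, and $g(\lambda)=0$ otherwise. Choose $\gamma$ near $1$ and then $A$ large, so that $A\gamma/g(A)\le1+\eta/2$.

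Fix $\Delta$, and let $\rho$ be the time at which $\Lambda_\Delta$ first reaches $A$. We have $\mathbb P^\Delta(\rho\le N)=A\,\mathbb P^0(\rho\le N)$. Since $\lambda^2g''(\lambda)=\gamma\mathbf 1\{\lambda>\gamma\}$, Itô's formula for $g(\Lambda_\Delta)$ gives
$$\frac2{\Delta^2}\,\mathbb P^\Delta(\rho\le N)\le\Big(1+\frac\eta2\Big)\,\mathbb E^0\int_0^{N\wedge\rho}\mathbf 1\{\Lambda_\Delta(t)>\gamma\}\,dt .$$
Split the integral at $t_-=1/(D\Delta^2)$ and $t_+=D/\Delta^2$.

The integrand vanishes unless $W$ exceeds $(\log\gamma)/\Delta$ before time $N$. By Doob's inequality, the part before $t_-$ has mean at most
$$t_-\,\frac{\Delta^2\,\mathbb E^0N}{\log^2\gamma}=\frac{\mathbb E^0N}{D\log^2\gamma}.$$

The part after $t_+$ vanishes unless $N\wedge\rho>t_+$, an event of probability at most $\mathbb E^0N/t_+$. On that event $\Lambda_\Delta(t_+)\le A$. Markov's inequality for $\sqrt{\Lambda_\Delta}$ then bounds the conditional probability of $\Lambda_\Delta(t_++u)>1$ by $\sqrt A\,e^{-\Delta^2u/8}$. So this part has mean at most $8\sqrt A\,\mathbb E^0N/D$.

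The intervals $(t_-,t_+)$ for $\Delta_1,\dots,\Delta_m$ are disjoint, so the middle parts sum to at most $N$. The sum in the lemma is therefore at most
$$\Big(1+\frac\eta2\Big)\Big(1+\frac mD\big((\log\gamma)^{-2}+8\sqrt A\big)\Big)\,\mathbb E^0N .$$
This is at most $(1+\eta)\,\mathbb E^0N$ once $D/m$ exceeds a constant depending only on $\eta$. $\blacksquare$
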